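# The Minimax Stability Constant for Compressed Sensing with a Union of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reeves bounded the error of least squares over a union of $N$ affine subspaces of dimension $d$, given $m>d$ Gaussian measurements, by a constant times the sum of the approximation error and the noise energy. We study the best constant attainable by any estimator when $d$ and $\log N$ are proportional to $m$. We determine its limit exactly, in terms of a Wishart log-determinant, whenever $8d\le m(1-N^{-2/m})$. For all other ratios we determine it within a factor of 1.35. The new constant is always strictly smaller than the earlier one, and least squares cannot attain it. The signal and the noise remain arbitrary.**

## I. Introduction

We observe
$$y=Ax+w,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has i.i.d. $N(0,1/m)$ entries, $m<n$, and $x,w$ are fixed and unknown. Let $\mathcal M$ be a union of $N$ affine subspaces of dimension at most $d<m$, and let $\rho_{\mathcal M}(x)$ be the distance from $x$ to $\mathcal M$. We may enlarge each subspace to dimension exactly $d$.

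Reeves [1, Theorem 1] gave high-probability guarantees of the form
$$\|\hat x-x\|^2\le s\,\big(\rho^2_{\mathcal M}(x)+\|w\|^2\big)-\|w\|^2\tag{2}$$
for least squares constrained to $\mathcal M$. When
$$d/m\to\alpha\in(0,1),\qquad (\log N)/m\to R\in(0,\infty),\tag{3}$$
his constant tends to
$$s_{\rm old}=\frac{\big[\mathcal L^{-1}\big(R/(1-\alpha)\big)\big]^2}{1-\alpha},\qquad \mathcal L(z)=\log z+\frac1z-1\quad(z\ge1).$$
That paper gives no matching lower bound on the constant.

One line of work obtains sharp results for particular signal models. These include a single subspace [2], sparse vectors [3], [4], and i.i.d. signals with a known distribution [5]–[7]. Another line treats arbitrary families of subspaces by aggregating projection estimators [8], [9]. It controls the prediction error on a fixed design, whereas (2) concerns the signal itself.

This paper studies the optimal constant in (2). Call $s$ *achievable* if, for every sequence of unions satisfying (3), there are estimators for which (2) holds with probability tending to one, uniformly in $(x,w)$. The estimators may be randomized and see only $(y,A,\mathcal M)$. The length $n$ is unrestricted. Let $s_\star(\alpha,R)$ be the infimum of the achievable constants. Table I gives examples.

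TABLE I. Stability constants for the worst union (rounded).

| $\alpha$ | $R$ | bound in [1] | least squares is at least | optimum $s_\star$ |
|---|---|---|---|---|
| 0.01 | 0.05 | 1.98 | 1.64 | 1.135 |
| 0.1 | 1 | 57.4 | 26.7 | 11.7 |
| 0.5 | 0.5 | 79.5 | 38.1 | between 14.7 and 19.4 |

## II. Main Result

Write $\ell(u)=u-1-\log u$. For $v\ge1$, define
$$G_\alpha(v)=\log v-\min_{u>0}\Big\{\ell(u)+\alpha\log\Big(1+\frac{u(v-1)}{\alpha}\Big)\Big\}.$$
With $p=(1-1/v)/\alpha$ and $u=r/v$, this reads
$$G_\alpha(v)=\max_{r>0}\big\{\log r+1-r/v-\alpha\log(1+rp)\big\}.\tag{4}$$
The derivative in $r$, multiplied by $r$, is decreasing and is nonnegative at $r=1$. Hence the maximizer satisfies $r\ge1$. The expression in braces increases with $v$. Thus $G_\alpha$ increases continuously from $0$ to $\infty$, and $G_\alpha(v)\le\log v$.

For $a\in[0,1]$, let $s_a=z/(1-\alpha)$, where $z>1$ solves
$$\log z-a(1-1/z)=\frac{2R}{1-\alpha}.\tag{5}$$
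In particular, $s_0$ is the limit of $\frac{m}{m-d}N^{2/(m-d)}$.

**Theorem 1.** *Let $\alpha\in(0,1)$ and $R>0$.*

*(a) If $(1-8\alpha)G_\alpha^{-1}(2R)\ge1$, and in particular if $8\alpha\le1-e^{-2R}$, then*
$$s_\star(\alpha,R)=G_\alpha^{-1}(2R).$$

*(b) In all cases,*
$$s_0\le s_\star(\alpha,R)\le s_{0.3}\le\min\Big\{1.35\,s_0,\ \frac{1}{1-\alpha}\exp\frac{20R}{7(1-\alpha)}\Big\}.$$

The last inequality follows from (5) and $1-1/z\le\min(1,\log z)$. The rest is proved in Section IV. Some comments are in order.

- **The improvement is strict everywhere.** The number $z=(1-\alpha)s_{\rm old}$ solves $\log z-2(1-z^{-1/2})=2R/(1-\alpha)$. Therefore $s_{0.3}<s_1<s_{\rm old}$. As $R\to\infty$, we have $s_{\rm old}/s_{0.3}\to e^{1.7}>5$.
- **The order changes at small $R$.** The relative price of not knowing the subspace is $(1-\alpha)s_\star-1=\Theta(R)$. The bound in [1] gives $\Theta(\sqrt R)$.
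- **Part (a) needs some restriction.** As $R\to\infty$, we have $G_\alpha^{-1}(2R)\sim(e\alpha)^{-\alpha/(1-\alpha)}s_0$. This is smaller than $s_0$ when $\alpha>1/e$.
- **The theorem is asymptotic.** It does not supply an explicit tail bound at a fixed $m$, as [1] does.

### A. Least squares is suboptimal

Take $x=0$ and $w=0$, and place the subspaces in disjoint blocks of $d+1$ coordinates. Put one at squared distance $1$ from the origin and the others at squared distance $z\in(1,(1-\alpha)s_1)$.

The residual sums of squares are independent. They have laws $\chi^2_{m-d}/m$ and $z\chi^2_{m-d}/m$, respectively. For fixed $z'>1$,
$$\mathbf P[z'\chi^2_k\le k]=e^{-k\mathcal L(z')/2+o(k)}.$$
Taking $z'$ slightly above $z$ shows that least squares selects a distant subspace with probability tending to one.

On each subspace the reconstruction error is independent of all the residuals, and on a distant subspace it tends to $z/(1-\alpha)$. Thus no analysis of least squares can give a constant below $s_1$.

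## III. Denoising near a union of subspaces

This section proves a non-asymptotic inequality for direct observations in Gaussian noise. It relates the information about the subspace to the errors made with and without knowing that subspace.

Write $\mathcal M_i=b_i+\operatorname{range}(P_i)$, where $P_i$ is an orthogonal projection of rank $d$ and $P_ib_i=0$. Set $\xi_i(y)=P_i^\perp y-b_i$. Let $(X,J)\in\mathbb R^n\times[N]$ have finite support, and let $Y=X+Z$ with independent $Z\sim N(0,I)$. Define
$$\rho^2=\mathbf E\|\xi_J(X)\|^2,\qquad M=\mathbf E\|X-\mathbf E[X|Y]\|^2,$$
$$\kappa=\tfrac1d\,\mathbf E\|P_J(X-\mathbf E[X|Y,J])\|^2.$$
Estimating $X$ by $Y$ shows that $\kappa\le1$.

**Theorem 2.** *(a) If $p\ge8$, $M-\rho^2\ge pd$ and $0\le\eta\le(1+p)/p$, then*
$$2I(J;Y)\ge d\Big[p-\log(1+p)+\eta\Big(\kappa-\frac p{1+p}\Big)\Big].$$

*(b) In all cases, $2I(J;Y)\ge0.7\,(M-\rho^2-d)$.*

Part (b) is a Bayesian inequality of the Leung–Barron type [8]. The term involving $\kappa$ in part (a) is what produces an exact constant in Theorem 1. The proof borrows the change-of-variables idea used for logarithmic Sobolev inequalities in [10], [11], and the sup-convolution technique of [12].

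We treat both parts together, with the following parameters.

- In case (a), take $c=1/(1+p)$, $\lambda=1-c-\eta c^2$, $\theta=1/2$, $\gamma=1-\sqrt c$ and $\mu=-\frac12\log c$.
- In case (b), take $\eta=c=0$, $\lambda=\mu=0.7$, $\theta=0.35$ and $\gamma=\lambda(1-\theta)=0.455$.

In both cases $0<\lambda<1$, and
$$0\le\lambda+2\eta c-\eta\le\lambda+\eta c\le1,\qquad(1-\gamma)^2\le1-\lambda-\eta c^2.\tag{6}$$
Put $\Lambda_i=\lambda I+\eta cP_i$ and $\pi_i=\mathbf P[J=i]$, discarding indices of probability zero. Substituting the parameters shows that both parts follow from
$$\Gamma:=\frac\lambda2(M-\rho^2+d)+\frac{\eta d}2(\kappa-1+2c)-I(J;Y)\le\mu d.\tag{7}$$

### A. A convex potential

Define
$$f_i(y,T,\Sigma)=\frac\lambda2\big(\|y-T\|^2-\|\xi_i(y)\|^2\big)+\frac{\eta c^2}2\|P_i(y-T)\|^2+\operatorname{tr}(\Lambda_i\Sigma).$$
Call $(T,\Sigma)$ an *upper jet* of $\psi$ at $y$ if
$$\psi(y+h)\le\psi(y)+\langle T,h\rangle+\tfrac12\langle h,\Sigma h\rangle+o(\|h\|^2).$$

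**Lemma 1.** *There are a constant $C$ and a convex function $\psi$, with $-C\|y\|\le\psi(y)\le\frac14\|y\|^2+C\|y\|$, whose upper jets all satisfy*
$$\sum_i\pi_ie^{f_i(y,T,\Sigma)}\ge e^\Gamma.$$

*Proof.* Consider controls $u=(\omega,a_0,\dots,a_N)$, where $\omega$ is a probability vector and each $a_i$ lies in the convex hull of the support of $X$. Write $\Lambda_\omega=\sum_i\omega_i\Lambda_i$. The controlled diffusion is
$$dU_t=-\sum_i\omega_i\big[\lambda(U_t-a_0)+\eta cP_i(U_t-a_i)\big]dt+(2\Lambda_\omega)^{1/2}dB_t.$$
Its running reward is
$$\begin{aligned}g(y,u)=\sum_i\omega_i\Big[&\lambda\langle y,y-a_0\rangle-\tfrac\lambda2\|y-a_0\|^2-\tfrac\lambda2\|\xi_i(y)\|^2\\&+\eta c\langle y,P_i(y-a_i)\rangle-\tfrac\eta2\|P_i(y-a_i)\|^2-\log\tfrac{\omega_i}{\pi_i}\Big].\end{aligned}$$
Since $\Lambda_\omega\succeq\lambda I$, the moments of $U_t$ are bounded uniformly over time and controls. For $\varepsilon>0$, let
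$$\psi_\varepsilon(y)=\sup_u\mathbf E_y\int_0^\infty e^{-\varepsilon t}g(U_t,u_t)\,dt,$$
where the supremum is over progressively measurable controls.

*Convexity and growth.* Fix a control process. The difference $D_t$ between the paths started at $y$ and at $0$ solves $\dot D=-\Lambda_\omega D$. It is linear in $y$, and
$$\|D_t\|\le e^{-\lambda t}\|y\|,\qquad\int_0^\infty\langle D_t,\Lambda_\omega D_t\rangle\,dt=\tfrac12\|y\|^2.$$
By (6), the Hessian $\nabla_y^2g=(\lambda+2\eta c-\eta)\sum_i\omega_iP_i$ lies between $0$ and $\Lambda_\omega$. Hence $\psi_\varepsilon-\psi_\varepsilon(0)$ is convex and obeys the stated growth bounds, with $C$ independent of $\varepsilon$.

*A lower bound on the value.* Let $q_i$ be the joint density of $(Y,J=i)$, and let $q=\sum_iq_i$. Use the feedback control
$$\omega_i=q_i/q,\qquad a_0=\mathbf E[X|Y=y],\qquad a_i=\mathbf E[X|Y=y,J=i].$$
Because $\nabla\log q_i=a_i-y$, the generator is $\varphi\mapsto q^{-1}\sum_i\operatorname{div}(q_i\Lambda_i\nabla\varphi)$. The diffusion has smooth coefficients and does not explode, so $q$ is invariant. Integration by parts and the orthogonality of conditional expectations give
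$$\mathbf E\langle Y,Y-a_0\rangle=n,\qquad\mathbf E\|Y-a_0\|^2=n-M,$$
$$\mathbf E\langle Y,P_J(Y-a_J)\rangle=d,\qquad\mathbf E\|P_J(Y-a_J)\|^2=d(1-\kappa).$$
Also, $\mathbf E\|\xi_J(Y)\|^2=\rho^2+n-d$. The stationary mean reward is therefore $\Gamma$. It follows that $\varepsilon\mathbf E\psi_\varepsilon(Y)\ge\Gamma$, and so $\varepsilon\psi_\varepsilon(0)\ge\Gamma-O(\varepsilon)$.

*The Bellman inequality.* The control set is compact, the coefficients are uniformly Lipschitz in the state, and the reward is continuous with quadratic growth. By dynamic programming, the value function is a viscosity subsolution of its Bellman equation [13, Sec. 4.3]. The moment bounds make this valid for every $\varepsilon>0$. Explicitly, every upper jet of $\psi_\varepsilon$ satisfies $\varepsilon\psi_\varepsilon(y)\le H(y,T,\Sigma)$, where
$$H=\max_u\big\{\operatorname{tr}(\Lambda_\omega\Sigma)+\langle\text{drift},T\rangle+g(y,u)\big\}.$$
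Complete the squares in $y-a_0$ and $P_i(y-a_i)$, and then maximize over $\omega$. This gives $H\le\log\sum_i\pi_ie^{f_i}$.

Along some sequence $\varepsilon\to0$, the convex functions $\psi_\varepsilon-\psi_\varepsilon(0)$ converge locally uniformly to a function $\psi$. Viscosity subsolutions are stable under such limits [12, Sec. 6]. Thus $H\ge\Gamma$ at every upper jet of $\psi$. □

### B. A determinant inequality

Let $D_i=\gamma(1-\theta)P_i+\lambda P_i^\perp$.

**Lemma 2.** *For every $K\succeq0$,*
$$\log\det(I-\gamma P_i+D_iK)\ge\operatorname{tr}\big[\Lambda_iK(I+\theta K)^{-1}\big]-\mu d.$$

*Proof.* We use the inequality $\log(1+k)\ge k/(1+k/2)$ for $k\ge0$.

In case (a), $c\le1/9$ gives $\gamma(1-\theta)\ge1-\gamma$. Hence $(I-\gamma P_i)^{-1}D_i\succeq\Lambda_i$, and the left side is at least
$$-\mu d+\operatorname{tr}\log(I+\Lambda_i^{1/2}K\Lambda_i^{1/2}).$$
For $\|u\|\le1$, Jensen's inequality gives $\log(1+\langle u,Ku\rangle)\ge\langle u,\log(I+K)u\rangle$. Apply this to $u=\Lambda_i^{1/2}e$, and sum over an orthonormal eigenbasis $\{e\}$ of $\Lambda_i^{1/2}K\Lambda_i^{1/2}$. The trace is thus at least $\operatorname{tr}[\Lambda_i\log(I+K)]$, which suffices.

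In case (b), we use Fiedler's inequality [14]. It says that the determinant of a sum of two symmetric matrices is at least the smallest product obtained by adding their eigenvalues in pairs. Apply it to $D_i^{-1}(I-\gamma P_i)+K$. It remains to check, for $k\ge0$, that
$$\log(1+\lambda k)\ge\frac{\lambda k}{1+\theta k},\qquad\log\big(1-\gamma+\gamma(1-\theta)k\big)\ge\frac{\lambda k}{1+\theta k}-\lambda.$$
The first holds because $\theta=\lambda/2$. With $u=(1-\theta)k-1\ge-1$, the second says
$$\log(1+\gamma u)-\frac{\gamma u}{1+\theta u}\ge0.$$
The derivative of this function has the sign of $u(2\theta-\gamma+\theta^2u)$. This is the sign of $u$, since $2\theta-\gamma>\theta^2$. The minimum is therefore $0$, attained at $u=0$. □

### C. Proof of Theorem 2

Take $\psi$ from Lemma 1, and set
$$\Psi(z)=\max_h\Big\{\psi(z+h)-\frac{\|h\|^2}{2\theta}\Big\},\qquad V(z)=\frac{\|z\|^2}2-(1-\theta)\Psi(z).$$
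The function $\Psi$ is convex, and $\Psi(z)\le\|z\|^2/3+C'(1+\|z\|)$. Hence $e^{-V}$ is integrable.

By Alexandrov's theorem, $T=\nabla\Psi(z)$ and $K=\nabla^2\Psi(z)\succeq0$ exist for almost every $z$. At such a point the maximizer is $h=\theta T$. Put $y=z+\theta T$. For every $h$,
$$\psi\big(y+(I+\theta K)h\big)\le\Psi(z+h)+\tfrac\theta2\|T+Kh\|^2,$$
with equality at $h=0$. Expanding the right side shows that $(T,\Sigma)$ is an upper jet of $\psi$ at $y$, where $\Sigma=K(I+\theta K)^{-1}$.

Let $\phi=y-T=\nabla V(z)$, and define
$$S_i(z)=z+\Delta_i,\qquad\Delta_i=-\gamma P_i\phi+\lambda\xi_i(T).$$
Then
$$\phi+\Delta_i=(1-\gamma)P_i\phi+(1-\lambda)P_i^\perp\phi+\lambda\xi_i(y).$$
Convexity of $\Psi$, followed by convexity of the squared norm and (6), gives
$$\begin{aligned}V(S_i(z))-V(z)&\le\tfrac12\big(\|\phi+\Delta_i\|^2-\|\phi\|^2\big)\\&\le-\tfrac\lambda2\big(\|\phi\|^2-\|\xi_i(y)\|^2\big)-\tfrac{\eta c^2}2\|P_i\phi\|^2.\end{aligned}$$
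Moreover, $\nabla S_i=I-\gamma P_i+D_iK$. By Lemma 2,
$$e^{-V(z)+f_i(y,T,\Sigma)}\le e^{\mu d}\,e^{-V(S_i(z))}\det\nabla S_i(z).$$

The map $D_i^{-1}S_i$ is the gradient of a strongly convex function, so $S_i$ is injective. The area formula on the set of Alexandrov points (see [15, Sec. 4]) bounds the integral of the right side by $e^{\mu d}\int e^{-V}$. Average over $i$ with weights $\pi_i$ and apply Lemma 1. This gives $e^\Gamma\le e^{\mu d}$, which is (7). □

## IV. Recovery from Gaussian measurements

We first work with the rescaled model
$$y_k=\langle a_k,x\rangle+\sigma z_k,\qquad k=1,\dots,m,\tag{8}$$
where the $a_k$ and $z_k$ are independent and standard Gaussian. Here $\sigma$ plays the role of $\|w\|$. Define the continuous function
$$\bar s(\alpha,R)=\min\Big\{s_{0.3},\ \max\Big(G_\alpha^{-1}(2R),\frac1{(1-8\alpha)_+}\Big)\Big\},$$
with $1/0=\infty$. Both upper bounds in Theorem 1 follow from $s_\star\le\bar s$.

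For a random signal $X$, introduce an auxiliary channel $Y_t=tX+W_t$, where $W$ is an independent Brownian motion. Given $Y_t$ and the first $j$ measurements, let $F(j,t)$ be the mutual information with $X$. Let $\hat X$ and $\Sigma$ be the posterior mean and covariance, and put $M(j,t)=\mathbf E\operatorname{tr}\Sigma$. We use the standard identities [16], [17]
$$\partial_tF=\tfrac12M,\qquad\partial_tM=-\mathbf E\|\Sigma\|_F^2.\tag{9}$$

### A. A variational bound

**Lemma 3.** *Let $\sigma>0$, and let $X$ have finite support with $\rho_{\mathcal M}^2(X)+\sigma^2\le1$. Every minimizer $\delta_\star>0$ of*
$$\Phi(\delta)=F(0,m\delta)+\tfrac m2\ell(\sigma^2\delta)$$
*satisfies*
$$\sigma^2+M(0,m\delta_\star)=1/\delta_\star\le\bar s\big(d/m,(\log N)/m\big).$$

*Proof.* The equality is the condition $\Phi'(\delta_\star)=0$. Put $v=1/\delta_\star$ and $t=m/v$, and let $J$ index a subspace nearest to $X$. We apply Theorem 2 to $\sqrt t\,X$ and $\sqrt t\,\mathcal M$. The quantity called $M-\rho^2$ there is at least $t(v-1)=m-t$.

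For $r\ge1$, the inequality $\Phi(r\delta_\star)\ge\Phi(\delta_\star)$ says
$$2[F(0,rt)-F(0,t)]\ge m\log r-(r-1)t\sigma^2.$$
For an upper bound, reveal $J$ and apply the Gaussian capacity bound separately along and normal to $\mathcal M_J$. This yields
$$2[F(0,rt)-F(0,t)]\le2H(J|Y_t)+d\log(1+(r-1)\kappa)+(r-1)t(1-\sigma^2).$$
Since $I(J;Y_t)+H(J|Y_t)\le\log N$, we obtain
$$2\log N\ge2I(J;Y_t)+m\log r-(r-1)t-d\log(1+(r-1)\kappa).\tag{10}$$

If $z=(m-d)/t>1$, take $r=z$ and use $\kappa\le1$ and Theorem 2(b). Then
$$2\log N\ge(m-d)\big[\log z-0.3(1-1/z)\big].$$
Thus $v\le s_{0.3}$. This also holds trivially when $z\le1$.

Next suppose that $p=(m-t)/d\ge8$. Otherwise $v<1/(1-8d/m)_+$, and we are done. Put $\kappa_0=p/(1+p)$ and
$$\eta=\frac{r-1}{1+(r-1)\kappa_0}\le\frac1{\kappa_0}.$$
By concavity,
$$\log(1+(r-1)\kappa)\le\log(1+(r-1)\kappa_0)+\eta(\kappa-\kappa_0).$$
Substitute this and Theorem 2(a) into (10). The terms in $\kappa$ cancel, leaving
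$$2\log N\ge m\log r+m-rt-d\log(1+rp).$$
Maximizing over $r\ge1$ and using (4) gives $2\log N\ge mG_{d/m}(v)$. □

### B. Bounded signals

The function $\Phi$ is the replica-symmetric potential, whose validity for i.i.d. signals was established in [6], [7]. Our priors are not product measures, so we prove the statement we need. The argument follows the adaptive interpolation method of [18].

**Lemma 4.** *Fix $B$ and $\sigma_0,\varepsilon\in(0,1)$, and assume (3). Let $X$ be as in Lemma 3, supported in a ball of radius $B$, with $\sigma\ge\sigma_0$. From the measurements and $(Y_t)_{t\le2\varepsilon m}$ one can form a list of $e^{o(m)}$ points that, with probability $1-o(1)$, contains a point $\hat x$ with*
$$\|\hat x-X\|^2+\sigma^2\le\bar s(\alpha,R)+\varepsilon.\tag{11}$$
*The $o(\cdot)$ terms are uniform in the prior, $\sigma$ and $n$.*

*Proof.* Center the ball at $0$ and put $t_+=3m/\sigma_0^2$. Constants may depend on $B$ and $\sigma_0$.

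*Step 1: partitioning the prior.* For $j\le m$ and $t\le2t_+$, let
$$\mathcal Z(j,t)=\sum_x\mathbf P[X=x]\exp\Big(\langle x,Y_t\rangle-\frac{t\|x\|^2}2-\sum_{k\le j}\frac{(y_k-\langle a_k,x\rangle)^2}{2\sigma^2}\Big).$$
Jensen's inequality gives $|\mathbf E[\log\mathcal Z\mid X=x]|\le Cm$. It also shows that adding one measurement changes $\log\mathcal Z$ by $O(1)$ in $L^1$. By Itô's formula,
$$d\log\mathcal Z=\tfrac12\|\hat X\|^2dt+\langle\hat X,d\widetilde W_t\rangle,\tag{12}$$
where $\widetilde W$ is the innovation Brownian motion.

Given $X$, the squared gradient of $\log\mathcal Z$ in $(a_k,z_k)$ is at most $C$ times the posterior mean of $(y_k-\langle a_k,x\rangle)^2$. That posterior mean has overall expectation $\sigma^2$. The squared gradient in $W_t/\sqrt t$ is at most $tB^2$. The Gaussian Poincaré inequality therefore gives $\mathbf E\operatorname{Var}(\log\mathcal Z\mid X)\le Cm$.

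Label each support point $x$ by two pieces of data:

- the value $\|x\|^2$, rounded to a multiple of $1/m$;
- the values $\mathbf E[\log\mathcal Z(j,t)\mid X=x]$, rounded to multiples of $m^{2/3}$, on a grid of mesh $\lceil m^{2/3}\rceil$ in $(j,t)$.

The number of labels is $K=\exp O(m^{2/3}\log m)$. Conditioning the prior on the true label $L$ changes $\log\mathcal Z$ by $\log\mathbf P[L\mid\text{data}]-\log\mathbf P[L]$. This has $L^1$ norm at most $2\log K$. Hence, uniformly in $(j,t)$, the new $\log\mathcal Z$ is within $O(m^{2/3}\log m)$ in $L^1$ of a function of $L$.

From now on, all quantities refer to the conditional prior.

*Step 2: concentration.* Define
$$e(j,t)=\mathbf E\big|\|X-\hat X\|^2-M(j,t)\big|+\mathbf E\|\Sigma\|_F.$$
We claim that its average over $L$ and $t\in[0,t_+]$ is $o(1)$, uniformly in $j$. For the second term this follows from (9), since $M\le B^2$.

For the first term, take $h=m^{3/4}$. By Step 1 and (12), the average of $\|\hat X\|^2$ over $[t,t+h]$ is within $o(1)$ in $L^1$ of a function of $L$. Given $L$, it differs from $\|\hat X_t\|^2$ by at most $2B\sqrt{M(j,t)-M(j,t+h)}$ in $L^1$. This bound averages to $O(\sqrt{h/m})$ over $t$. The claim now follows from
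$$\|X-\hat X\|^2=\|X\|^2-\|\hat X\|^2-2\langle X-\hat X,\hat X\rangle$$
and $\mathbf E\langle X-\hat X,\hat X\rangle^2\le B^2\,\mathbf E\|\Sigma\|_F$.

By Markov's inequality, labels of total probability $1-o(1)$ satisfy
$$\frac1{m^2}\sum_{j<m}\int_0^{t_+}e(j,t)\,dt+\frac1m\int_0^{t_+}e(m,t)\,dt=o(1).\tag{13}$$
Fix such a label.

*Step 3: one more measurement.* Write
$$F(j+1,t)-F(j,t)=\tfrac12\log\big(1+M(j,t)/\sigma^2\big)-e'(j,t).\tag{14}$$
The capacity bound gives $0\le e'\le C$. We show that $e'\to0$ uniformly as $e\to0$.

Let $E,E'$ be conditionally independent posterior copies of $X-\hat X$, and let $a$ be a fresh Gaussian row. Let $\chi$ be the characteristic function of $\langle a,E\rangle$ given $a$ and the data. Then
$$\begin{aligned}\mathbf E|\chi(u)-e^{-u^2M/2}|^2&=\mathbf E\big[e^{-u^2\|E-E'\|^2/2}-2e^{-u^2(\|E\|^2+M)/2}+e^{-u^2M}\big]\\&\le Cu^2e(j,t),\end{aligned}$$
because $\mathbf E|\langle E,E'\rangle|\le\mathbf E\|\Sigma\|_F$.

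Along any sequence with $e\to0$ on which $M$ and $\sigma$ converge, the conditional law of $\langle a,E\rangle$ thus converges weakly, in probability, to $N(0,\lim M)$. Lower semicontinuity of mutual information and Fatou's lemma give $e'\to0$. Consequently, the average of $e'$ over $(j,t)$ is also $o(1)$.

*Step 4: interpolation.* Fix $\varepsilon'\in(0,1)$ and draw $t_m$ uniformly from $[0,\varepsilon'm]$. Recursively set
$$t_j=t_{j+1}+\delta_j,\qquad\delta_j=\frac1{\sigma^2+M(j,t_{j+1})}.$$
Each map $t_{j+1}\mapsto t_j$ has derivative at least one. So every $t_j$ lies in $[0,t_+]$ and has density at most $1/(\varepsilon'm)$. By (14) and concavity of $F$ in $t$,
$$F(j+1,t_{j+1})-F(j,t_j)\ge\tfrac12\ell(\sigma^2\delta_j)-e'(j,t_{j+1}).$$
Summing and using convexity of $\ell$ gives $\mathbf EF(m,t_m)\ge\Phi(\delta_\star)-o(m)$. Since $\partial_tF\le B^2/2$ and $\varepsilon'$ is arbitrary,
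$$F(m,0)\ge\Phi(\delta_\star)-o(m).\tag{15}$$

Now draw $t_m$ uniformly from $[0,\varepsilon m]$ and use the constant increment $\delta_\star\le\sigma_0^{-2}$. The inequality $\log(1+M/\sigma^2)\le\delta_\star M+\ell(\sigma^2\delta_\star)$ gives
$$F(j+1,t_{j+1})-F(j,t_j)\le\tfrac12\ell(\sigma^2\delta_\star)+\tfrac{\delta_\star}2\big[M(j,t_{j+1})-M(j,t_j)\big].$$
The bracket has mean at most $\delta_\star B^2/(\varepsilon m)$. Summing, and using (9) at both ends, yields
$$F(m,0)+\tfrac{\varepsilon m}4M(m,\varepsilon m)\le\Phi(\delta_\star)+\tfrac{\varepsilon m}4M(0,m\delta_\star)+O(1/\varepsilon).$$
By (15) and Lemma 3, it follows that $\sigma^2+M(m,\varepsilon m)\le\bar s+o(1)$.

By (13), some $t\in[\varepsilon m,2\varepsilon m]$ has $e(m,t)=o(1)$. The posterior mean at that $t$ satisfies (11) with probability $1-o(1)$. List these estimates, one for each label. □

### C. Proof of the upper bounds in Theorem 1

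We remove the extra assumptions of Lemma 4 in turn. Write $\tau^2=\rho_{\mathcal M}^2(x)+\sigma^2$.

*A preliminary estimate.* As in [1, Sec. III], least squares on $\mathcal M_i$ in model (8) satisfies
$$\mathsf{RSS}_i\sim\tau_i^2\chi^2_{m-d},\qquad\mathsf{SSE}_i+\sigma^2\sim\tau_i^2\big(1+\chi_d^2/\chi^2_{m-d+1}\big),$$
where $\tau_i^2=\rho_{\mathcal M_i}^2(x)+\sigma^2$. Here $\mathsf{RSS}_i$ is the residual sum of squares and $\mathsf{SSE}_i$ is the squared reconstruction error.

Chi-square tail bounds and a union bound give a constant $C_0$, locally bounded in $(\alpha,R)$, with the following property. With probability $1-o(1)$, the least squares estimate $\tilde x$ over $\mathcal M$ obeys
$$\|\tilde x-x\|^2\le C_0\tau^2,\qquad\tau^2/C_0\le\mathsf{RSS}/m\le2\tau^2.\tag{16}$$
If $\tau=0$, then almost surely $\mathsf{RSS}=0$ and $\tilde x=x$. We output $\tilde x$ whenever $\mathsf{RSS}=0$, and assume from now on that $\tau>0$.

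*Unbounded priors.* Let $\sigma\ge\sigma_0$ be known, and let $X$ have any finitely supported prior with $\tau\le1$. Observe $X+Z/\sqrt{\varepsilon m}$, and let $U$ be a nearest point of $\mathcal M$ to this observation.

Let $u_0\in\mathcal M$ be nearest to $X$. With probability $1-o(1)$, the projections of $Z$ onto all $N$ spaces $\operatorname{span}(\mathcal M_i-u_0)$ have norm $O(\sqrt m)$. Comparing $U$ with $u_0$ then gives
$$\|U-X\|^2\le1+C\varepsilon^{-1/2}(\|U-X\|+1).$$
So the support point $U'$ nearest to $U$ lies within some constant $B=B(\varepsilon)$ of $X$.

Apply Lemma 4, with a fresh auxiliary channel, to the prior conditioned on $U'$ and on $\|X-U'\|\le B$. All the auxiliary observations can be generated from one sample of $N(X,I/(3\varepsilon m))$ and independent randomness.

*Removing the auxiliary sample.* With probability $1-o(1)$, the list succeeds with conditional probability at least $1/2$ given $X$ and the measurements. Replace the auxiliary sample by a draw from $N(\tilde x,I/(3\varepsilon m))$. By (16) and the Neyman–Pearson lemma, the conditional success probability remains at least
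$$\mathbf P\big[N(0,1)\ge\sqrt{3C_0\varepsilon m}\big]\ge e^{-2C_0\varepsilon m}$$
for large $m$. Repeat $\lceil e^{3C_0\varepsilon m}\rceil$ times and merge the lists. The result has at most $e^{4C_0\varepsilon m}$ points, uses only (8), and achieves (11) with probability $1-o(1)$.

*Removing the prior.* We use the minimax theorem of statistical decision theory [19, Ch. 2]. Suppose that the experiment is dominated, the action space is compact and metrizable, and the loss is bounded and lower semicontinuous in the action. Then the minimax risk over randomized rules equals the supremum of the Bayes risks over finitely supported priors.

Take as actions the lists in $\mathbb R^n\cup\{\infty\}$ of the above length. Take as loss the indicator that no entry satisfies (11). Our bounds are uniform in the prior, so a single list decoder works uniformly over all $x$ with $\tau\le1$.

*Unknown scale.* Try each $\hat\tau^2\in(1+\varepsilon)^{\mathbb Z}$ between $\mathsf{RSS}/(2m)$ and $2C_0\mathsf{RSS}/m$. For each one, try every $\hat\sigma^2\in\{0,\hat\tau^2/m,\dots,\hat\tau^2\}$. These are $O(m)$ pairs. By (16), they include the deterministic grid pair with
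$$\tau^2\le\hat\tau^2<(1+\varepsilon)\tau^2,\qquad0\le\sigma^2-\hat\sigma^2<\hat\tau^2/m.$$

For each pair, add independent Gaussian noise of variance $\varepsilon\hat\tau^2$. Rescale the responses and $\mathcal M$ by $((1+\varepsilon)\hat\tau^2)^{-1/2}$. Then run the list decoder for the nominal noise variance, which is at least $\sigma_0^2:=\varepsilon/2$, and undo the scaling.

For the correct pair, the true and nominal variances have ratio $1+O(1/(\varepsilon m))$. The corresponding data laws therefore differ by $o(1)$ in total variation. With probability $1-o(1)$, the merged list contains a point with
$$\|\hat x-x\|^2+\sigma^2\le(\bar s+\varepsilon)(1+\varepsilon)^2\tau^2.$$

*Selecting one point.* Reserve $k=\lceil\sqrt\varepsilon\,m\rceil$ measurements in advance, and choose the list entry with the smallest residual on them. An entry $u$ has residual $(\|u-x\|^2+\sigma^2)\chi_k^2$. There are $e^{O(\varepsilon m)}$ entries, so with probability $1-o(1)$ all these chi-square variables equal $k(1+O(\varepsilon^{1/4}))$. Selection thus costs a factor $1+O(\varepsilon^{1/4})$.

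*Arbitrary noise.* In model (1), multiply $(y,A)$ by $\sqrt m$ times an independent Haar orthogonal matrix. The matrix becomes standard Gaussian. The noise is independent of it and uniform on the sphere of radius $\sqrt m\,\sigma$, where $\sigma=\|w\|$.

If $\sigma=0$, this is already model (8). Otherwise, discard $k'=\lceil\varepsilon m\rceil$ rows. The remaining noise $u$ has density
$$\frac{f_{k'}(m-\|u\|^2/\sigma^2)}{f_m(m)}=O(\varepsilon^{-1/2})$$
with respect to $N(0,\sigma^2I)$, where $f_k$ is the $\chi_k^2$ density. Failure probabilities that vanish under (8) therefore vanish under (1).

Altogether we have set aside a fraction $O(\sqrt\varepsilon)$ of the rows. Letting $\varepsilon\to0$ and using continuity of $\bar s$ proves $s_\star\le\bar s$. □

### D. Proof of the lower bounds in Theorem 1

Fix $0<\beta\le\alpha$ and put $a=1-\alpha+\beta$. We show that, for $v>1$,
$$aG_{\beta/a}(v)<2R\quad\Longrightarrow\quad s_\star\ge v/a.\tag{17}$$
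Taking $\beta=\alpha$ gives $s_\star\ge G_\alpha^{-1}(2R)$. Letting $\beta\to0$ and using $G_{\beta/a}(v)\le\log v$ gives $s_\star\ge s_0$. The mechanism resembles the all-or-nothing phenomenon of [20].

Let $k=\min(d,\lfloor\beta m\rfloor)$ and $m'=m-d+k$, so that $m'/m\to a$. Take $N$ coordinate subspaces that share $d-k$ coordinates and each have $k$ coordinates of their own. Write $A_0,A_1,\dots,A_N$ for the corresponding blocks of $\sqrt m\,A$.

Draw independently a uniform index $J$, private coordinates $g\sim N(0,(v-1)I/k)$, shared coordinates $\vartheta\sim N(0,b^2I)$, and noise $z=\sqrt m\,w\sim N(0,I)$. Then
$$\sqrt m\,y=A_0\vartheta+\zeta,\qquad\zeta=A_Jg+z.$$
Let $\zeta^\perp$ and $A_i^\perp$ be the components in the $m'$-dimensional orthogonal complement of the range of $A_0$. The data are equivalent to $(A,\zeta^\perp,\vartheta+A_0^\dagger\zeta)$.

For each $m$, choose $b$ so large that the last entry is independent of $(A,J,g,z)$ up to $o(1)$ in total variation. It then suffices to consider estimating
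$$\Xi=(-A_0^\dagger\zeta,\ g\text{ placed in block }J)$$
from $(A,\zeta^\perp)$.

*The index cannot be identified.* Let $L_i$ be the ratio, evaluated at $\zeta^\perp$, of the density of $N(0,I+(v-1)A_i^\perp A_i^{\perp T}/k)$ to that of $N(0,vI)$. The Wishart log-determinant formula [21] states that
$$\frac1{m'}\log\det\Big(I+\frac{v-1}kA_J^\perp A_J^{\perp T}\Big)\to\log v-G_{\beta/a}(v)$$
in probability. Both quadratic forms in $\log L_J$ equal $m'+o(m)$ in probability. Hence
$$\log L_J=\tfrac{m'}2G_{\beta/a}(v)+o(m).$$

The average $\bar L=N^{-1}\sum_iL_i$ is the likelihood ratio of the true law of $(A,\zeta^\perp)$ to a reference law. Therefore $\mathbf P[\bar L\le1/m]\le1/m$. Under the hypothesis of (17), the posterior mass $L_J/(N\bar L)$ of the true index tends to zero in probability.

*Posterior samples are far apart.* Draw a fixed number $K$ of independent posterior samples of $(J,g,z)$. Their indices are distinct with probability $1-o(1)$, and each has $\|g\|^2\to v-1$.

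The posterior of $(J,g)$ does not involve the components of the $A_i$ along the range of $A_0$. Given $A_0$, the distinct indices and the vectors $g$, the components of the sampled $\zeta$ along that range are thus independent Gaussians with covariances $(1+\|g\|^2)I$. Standard Wishart limits give
$$\|A_0^\dagger\|_F^2\to(1-a)/a,\qquad\|A_0^\dagger\|_{\rm op}\to0.$$
So all pairwise squared distances between the samples of $\Xi$ tend to $2D$, where
$$D=v-1+v(1-a)/a=v/a-1.$$

If $h$ points lie in a ball of squared radius $D-\varepsilon$, their pairwise squared distances sum to at most $h^2(D-\varepsilon)$. Such a ball therefore contains at most $D/\varepsilon+1$ of the samples, with probability $1-o(1)$.

Each sample has the same joint law with the data as $\Xi$. Every estimator thus has squared error at most $D-\varepsilon$ with probability at most $(D/\varepsilon+1)/K+o(1)$. Since $K$ is arbitrary, this probability tends to zero. Finally, $\rho_{\mathcal M}(x)=0$ and $\|w\|^2\to1$, which proves (17). □

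## V. Discussion

Theorem 1 identifies the optimal stability constant throughout the region $8\alpha\le1-e^{-2R}$. In that region, mutually orthogonal subspaces form a worst case, and arbitrary approximation error and noise cost no more than Gaussian noise of the same total energy.

Outside the region of Theorem 1(a), we have determined $s_\star$ only within a factor of 1.35. We conjecture that the lower bound (17), optimized over $\beta$, is exact everywhere, but we have not proved this. Our estimator also rests on a minimax existence argument, and it remains open to attain the same constant with an explicit estimator and a finite-sample tail bound.
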